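\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PSO}{\mathrm{PSO}}
\newcommand{\Res}{\mathrm{Res}}

\begin{document}
\title{\bf Polynomial Stein operators realise every ideal class of the first Weyl algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The polynomial Stein operators of a real random variable $X$ form a right ideal $\PSO(X)$ of the first Weyl algebra $A_1(\R)$. Azmoodeh, Gasbarra and Gaunt observed that this ideal has two generators, and proved that it is principal and maximal when $X$ is standard Gaussian. We show that no restriction on its module structure holds in general, even very close to the Gaussian distribution. Every non-zero right ideal $J$ of $A_1(\R)$ is isomorphic to $\PSO(X)$ for some $X$ whose density is entire, strongly log-concave and within a factor $1\pm\varepsilon$ of the Gaussian density. The ideal $\PSO(X)$ can be taken to be maximal and to contain a characterising Stein operator. We also prove a sharp lower bound on the order. For an explicit invariant $m(J)$, there is a real random variable with $\PSO(X)\cong J$ whose non-zero Stein operators have least order $r$ if and only if $r\ge m(J)$.
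\end{abstract}

\section{Introduction}

We start with three definitions, of which the first two follow \cite{AGG22}. Random variables are real-valued, $\partial=\mathrm{d}/\mathrm{d}x$, and $A=A_1(\R)$ is the first Weyl algebra of differential operators with coefficients in $\R[x]$. We write $S(g)$ for the action of an operator $S$ on a function $g$, and reserve juxtaposition for products of operators.

\begin{mydef}\label{def:pso}
An operator $S\in A$ is a \textbf{polynomial Stein operator} for $X$ if $\E[S(g)(X)]=0$ for every Schwartz function $g$. These operators form a right ideal $\PSO(X)$ of $A$. If $\PSO(X)\ne\{0\}$, then $r(X)$ denotes the least order of its non-zero elements.
\end{mydef}

\begin{mydef}
An operator $S\in\PSO(X)$ is \textbf{characterising} if every $Y$ with $S\in\PSO(Y)$ has the same distribution as $X$.
\end{mydef}

Two right ideals are \emph{isomorphic}, or lie in the same \emph{ideal class}, if they are isomorphic as right $A$-modules. The non-zero principal ideals make up one class.

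\begin{mydef}[\textbf{Order index}]\label{def:index}
Let $J$ be a non-zero right ideal of $A$. Choose a right ideal $J_0\cong J$ that contains a non-zero polynomial, and let $V\subseteq\CC[x]$ be the span of the polynomials $S(g)$ with $S\in J_0$, $g\in\CC[x]$. For $c\in\CC$, let $\Sigma_c$ be the set of orders of vanishing at $c$ of the non-zero elements of $V$. Let $m_c(J)$ count the elements of $\Sigma_c$ that lie below the largest integer missing from $\Sigma_c$. The \textbf{order index} of $J$ is $m(J)=\max_c m_c(J)$.
\end{mydef}

Section \ref{sec:classes} shows that $m(J)$ is finite, depends only on the class of $J$, and vanishes exactly when $J$ is principal.

Stein's method \cite{Ste72} for a standard Gaussian variable $N$ is built on the operator $\partial-x$. Azmoodeh, Gasbarra and Gaunt \cite{AGG22} gave an algebraic reason for its special role: it generates $\PSO(N)$, and this ideal is maximal. For a general target they deduced from Stafford's theorem \cite{Sta78} that $\PSO(X)$ has two generators, and they singled out the question of when one generator suffices. Building on the computations in \cite{AGG23a}, they showed that two are needed for $H_3(N)$ and $H_4(N)$, where $H_p$ is the Hermite polynomial.

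Stafford's theorem applies to all right ideals and makes no use of probability. The non-principal ideals, moreover, come in continuous families: over $\CC$, the ideal classes are parametrised by the Calogero--Moser spaces, one of dimension $2n$ for each index $n\ge0$ \cite{CH94,BW00}. One might therefore hope that positivity of the underlying measure restricts the class of $\PSO(X)$. Which ideal classes occur (Q1)? Do fewer occur when $X$ is log-concave and close to $N$, or when $\PSO(X)$ is maximal and has a characterising element, as $\PSO(N)$ does (Q2)? What does the class of $\PSO(X)$ imply about the order of the Stein operators of $X$ (Q3)?

For (Q1) and (Q2), we prove that every class occurs, under all of these restrictions at once (Theorem \ref{thm:main} and Corollary \ref{cor:gauss}). Given a non-zero right ideal $J$, we construct a random variable with density $u(x)(2\pi)^{-1/2}e^{-x^2/2}$, where $u$ is entire and $u-1$, $u'$, $u''$ are uniformly small on $\R$. Its ideal of Stein operators is isomorphic to $J$, is maximal, and contains a characterising operator. The Gaussian density may be replaced by any density $e^{-U}$ with $U$ a polynomial. Hence every class occurs on a set of laws that is dense, in total variation, among the absolutely continuous laws. A purely algebraic consequence is that every non-zero right ideal of $A_1(\R)$ is isomorphic to a maximal one.

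For (Q3), we show that $\PSO(X)\cong J$ forces $r(X)\ge m(J)$, and that every integer $r\ge m(J)$ is attained (Theorem \ref{thm:order}). The order index is unbounded, so no family of distributions having Stein operators of bounded order can realise all classes. The laws close to the Gaussian can be given any order $r\ge\max\{m(J),2\}+1$. This range is the best possible whenever $m(J)\ge2$ and $m(J)=m_c(J)$ for a real $c$.

The closest earlier work is that of Berest and Goldberg \cite{BG26}, who ask which properties of a holonomic function are encoded in the class of its annihilator. Extending Tsai's study of the Weyl closure \cite{Tsa00}, they compute the Calogero--Moser index of the annihilator from an operator of least order. For an entire function satisfying a first order equation, they find that the index is the number of zeros \cite[Theorem 1.4]{BG26}. Non-principal ideals therefore already arise from densities proportional to $(1+\varepsilon x^2)^ne^{-x^2/2}$. Here we solve the inverse problem: we prescribe the class itself, and not only its index, and we require the function to be a probability density. We know of no earlier result of this kind. Our main tool is the correspondence of Cannings and Holland \cite{CH94}. The preparatory material in Section \ref{sec:classes} is an adaptation of their theory and that of \cite{Wil93,BW00}.

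\begin{rem}[\textbf{Conventions and scope}]
In Definition \ref{def:pso} it is equivalent to use $g\in C_c^\infty(\R)$, since these functions are dense in the Schwartz class. We allow $X$ to have atoms. Our results concern ideals up to isomorphism. Not every right ideal is equal to some $\PSO(X)$: for example, $\partial\in\PSO(X)$ would make the law of $X$ a multiple of Lebesgue measure. We do not determine which classes arise from polynomials in Gaussian variables.
\end{rem}

\section{Auxiliary background}

\subsection{Operators with rational coefficients}

Let $B$ be the ring of differential operators with coefficients in $\R(x)$. A subscript $\CC$ denotes complexification. An operator is \emph{monic} if its leading coefficient is $1$. The formal adjoint $S\mapsto S^*$ is the anti-automorphism with $x^*=x$ and $\partial^*=-\partial$. For $v\in\CC(x)$, we write $\nu_c(v)$ for the order of $v$ at $c$ and $\deg v$ for the degree of its numerator minus that of its denominator. The ring of rational functions regular at $c$ is $\OO_c$.

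The ring $A$ is a Noetherian domain. The ring $B$ has Euclidean division by the order, and its units are the non-zero rational functions. For a right ideal $I$ of $A$, every element of $IB$ has the form $Tg^{-1}$ with $T\in I$ and $0\neq g\in\R[x]$. An operator $S\in B$ of positive order is \emph{irreducible} if it is not a product of two operators of positive order. Equivalently, $SB$ is a maximal right ideal of $B$.

We shall use the following standard facts; see \cite{Inc56} for the theory of linear differential equations.
\begin{itemize}
\item[(F1)] An operator in $B_\CC$ that maps $\CC[x]$ into $\OO_c$ has coefficients in $\OO_c$. (Apply it to $1,x,x^2,\dots$ in turn.) In particular, an operator that preserves $\CC[x]$ lies in $A_\CC$.
\item[(F2)] Linearly independent $z_1,\dots,z_k\in\CC(x)$ span the kernel of a monic $T\in B_\CC$ of order $k$. By Fuchs' criterion, the coefficient of $\partial^j$ in $T$ has poles of order at most $k-j$. Hence $T$ and $T^*$ lower $\nu_c$ by at most $k$.
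\item[(F3)] Let $T\in B_\CC$ be monic of order $k$, and let $y_1,\dots,y_k$ be a local basis of solutions, with Wronskian $\omega$. Then $-\omega'/\omega$ is the coefficient of $\partial^{k-1}$ in $T$. The solutions of $T^*$ are spanned by the functions $z_i$ defined by $\sum_iy_i^{(j)}z_i=\delta_{j,k-1}$, $0\le j<k$. Each $\omega z_i$ is a polynomial in the $y_l$ and their derivatives.
\item[(F4)] If $T\in A$ is monic, then its local solutions, and its distributional solutions on $\R$, are restrictions of entire functions.
\end{itemize}

\begin{lem}\label{lem:closure}
Suppose that the right ideal $I$ of $A$ contains a non-zero operator with leading coefficient $h$. Then for each $T\in IB\cap A$ there is $j\ge0$ with $Th^j\in I$. In particular, $I=IB\cap A$ if $I$ contains a monic operator.
\end{lem}

\begin{proof}
The localisation $(A/I)[h^{-1}]$ is a right $A$-module that is finitely generated over $\R[x,h^{-1}]$. Its $\R[x]$-torsion part is therefore finite dimensional over $\R$. This part is an $A$-submodule, because $vg=0$ implies $v\partial g^2=0$. Taking traces in $\partial x-x\partial=1$ shows that it is zero. The class of $T$ is torsion, so it vanishes in the localisation.
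\end{proof}

\subsection{The Cannings--Holland correspondence}

\begin{thm}[\cite{CH94}; see {\cite[Theorem 3.1]{BW00}}]\label{thm:CH}
Let $I$ be a right ideal of $A_\CC$ that contains a non-zero polynomial, and let $Y$ be the span of the $T(g)$ with $T\in I$, $g\in\CC[x]$. Then $I=\{T\in B_\CC:T(\CC[x])\subseteq Y\}$. Moreover, $Y$ is a finite intersection of subspaces $Y_c\subseteq\CC[x]$, each of which contains $(x-c)^\ell\CC[x]$ for some $\ell$.
\end{thm}

\subsection{Weighted symbols}\label{sec:symbol}

The following device goes back to Dixmier \cite{Dix68}. Fix $w\in\R[x]$ and $\theta>0$, and put $D=\partial-w$. The \emph{weight} of a non-zero $T=\sum_jb_jD^j\in B$ is $\max_j(\deg b_j+j\theta)$. Its \emph{symbol} $\sigma(T)\in\R[x^{\pm1},\xi]$ is the sum, over the $j$ attaining the maximum, of $\xi^j$ times the leading term of $b_j$ at infinity. Since $Db=bD+b'$, weights add and symbols multiply.

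\begin{lem}\label{lem:symbol}
Let $\theta=q/m$, where $q,m$ are coprime positive integers. If $\sigma(T_1T_2)=x^d(\xi^m-tx^q)$ with $t\ne0$, then $\sigma(T_1)$ or $\sigma(T_2)$ has degree $m$ in $\xi$.
\end{lem}

\begin{proof}
The exponents of $\xi$ in any symbol are congruent modulo $m$. Both $\sigma(T_1)$ and $\sigma(T_2)$ have a term free of $\xi$. Their degrees in $\xi$ are therefore multiples of $m$, and these degrees add up to $m$.
\end{proof}

\section{Algebraic structure of ideal classes}\label{sec:classes}

\subsection{Models of a right ideal}

A \emph{model} of a right ideal $J$ is a right $A$-submodule $M\cong J$ of $B$ such that
\[
fA\subseteq M\subseteq f^{-1}A
\]
for some non-zero $f\in\R[x]$. We call $f$ a \emph{denominator} of $M$. Non-zero multiples of a denominator are again denominators. The next lemma is well known; compare \cite[Lemma 4.2]{Sta87}.

\begin{lem}\label{lem:model}
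Let $S$ be a non-zero element of least order in a right ideal $J$. Then $J=SM$ for a model $M$ of $J$. Any two models of $J$ differ by left multiplication by a non-zero element of $\R(x)$.
\end{lem}

\begin{proof}
The operator $S$ also has least order in $JB$, so $JB=SB$. The module $M=\{T\in B:ST\in J\}$ is isomorphic to $J$, is finitely generated and contains $1$. A common denominator of the coefficients of its generators is a denominator of $M$. An isomorphism between two models extends, by localisation, to an automorphism of the right $B$-module $B$. This is left multiplication by a unit of $B$.
\end{proof}

For a model $M$ with denominator $f$, let $V$ be the complex span of the $T(g)$ with $T\in M$, $g\in\CC[x]$. Then $f\CC[x]\subseteq V\subseteq f^{-1}\CC[x]$. Put $\Sigma_c=\{\nu_c(v):0\ne v\in V\}$, let $\kappa_c-1$ be the largest integer not in $\Sigma_c$, and set
\[
m_c=\#\{n\in\Sigma_c:n<\kappa_c\}.
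\]
If $f(c)\ne0$, then $\kappa_c=m_c=0$. Replacing $M$ by $hM$, for $0\ne h\in\R(x)$, translates $\Sigma_c$ by $\nu_c(h)$. By Lemma \ref{lem:model}, $m_c$ therefore depends only on the class of $J$. Taking $M=J_0=fM$ shows that the ideal $J_0$ of Definition \ref{def:index} exists and that $m_c=m_c(J)$.

\begin{prop}\label{prop:monic}
Let $J$ be a non-zero right ideal and let $m\ge m(J)$. There are a model $M$ of $J$, a monic operator $P\in M$, and a monic operator $S_0\in B$ of order $m$ such that $S_0M\subseteq A$.
\end{prop}

\begin{proof}
Since $\Sigma_{\bar c}=\Sigma_c$, the function $\prod_c(x-c)^{m_c-\kappa_c}$ is real. Multiplying a model by it, we may assume that $\kappa_c=m_c$ for all $c$. (This is the normalisation of \cite{Wil93}.) Let $f$ be a denominator, let $Z\subset\CC$ be its zero set, and fix a large integer $\ell$. Given monic operators $\Lambda_c\in B_\CC$, $c\in Z$, of a common order, there is a monic operator of that order, with poles only in $Z$, whose coefficients agree with those of $\Lambda_c$ modulo $(x-c)^\ell\OO_c$. We call it a \emph{gluing} of the $\Lambda_c$.

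\emph{The operator $S_0$.} For $c\in Z$, choose $z_1,\dots,z_{m_c}\in V$ whose orders at $c$ are the elements of $\Sigma_c$ below $\kappa_c$. Then
\[
V\subseteq\mathrm{span}\{z_1,\dots,z_{m_c}\}+(x-c)^{m_c}\OO_c .
\]
By (F2), the monic operator $T_c$ with kernel spanned by the $z_i$ maps $V$ into $\OO_c$. So does $\partial^{m-m_c}T_c$. Let $S_0$ be a gluing of these operators. If $\ell\ge m+\deg f$, then $S_0(V)\subseteq\OO_c$ for every $c\in\CC$, that is, $S_0(V)\subseteq\CC[x]$. By (F1), $S_0M\subseteq A_\CC$. Now replace $S_0$ by its real part.

\emph{The operator $P$.} Put $V_c=V+(x-c)^\ell\OO_c$ for $c\in Z$. Apply Theorem \ref{thm:CH} to $I=fM_\CC$, for which $Y=fV$. Since $Y\supseteq f^2\CC[x]$, we have $Y_c=\CC[x]$ for $c\notin Z$. Hence, for large $\ell$, a rational function lies in $V$ as soon as it has no poles outside $Z$ and lies in every $V_c$. Also, $M_\CC$ consists of all operators that map $\CC[x]$ into $V$.

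Fix $c\in Z$ and write $\min\Sigma_c=-n$. The orders at $c$ of the non-zero elements of $V_c$ form the set $\Sigma_c$. This set misses exactly $\kappa_c+n-m_c=n$ of the integers $\ge-n$. So $V_c$ has codimension $n$ in $(x-c)^{-n}\OO_c$. As $V_c$ contains $(x-c)^\ell\OO_c$, it is cut out there by conditions $\Res_c(z_iv)=0$, for some linearly independent $z_1,\dots,z_n\in\CC(x)$. Let $T$ be the monic operator with kernel spanned by these functions. For $g\in\OO_c$, we have $T^*(g)\in(x-c)^{-n}\OO_c$ by (F2), and
\[
\Res_c\big(z_iT^*(g)\big)=\Res_c\big(gT(z_i)\big)=0 .
\]
Thus the monic operator $(-1)^nT^*\partial^{k-n}$ maps $\OO_c$ into $V_c$, for any $k\ge n$. Take the same $k$ for all $c\in Z$. A gluing of these operators maps $\CC[x]$ into $V$, so it lies in $M_\CC$. Its real part is the required $P$.
\end{proof}

\begin{cor}\label{cor:principal}
A non-zero right ideal $J$ is principal if and only if $m(J)=0$.
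\end{cor}

\begin{proof}
Clearly $m(A)=0$. If $m(J)=0$, then Proposition \ref{prop:monic} with $m=0$ gives a model $M\subseteq A$ that contains a monic operator. By Lemma \ref{lem:closure}, $M=MB\cap A=A$.
\end{proof}

\subsection{Twisting}

For $w\in\R(x)$, let $\tau_w$ be the automorphism of $B$ that fixes $x$ and sends $\partial$ to $\partial+w$. If $W'=w$, then $\tau_w(T)=e^{-W}Te^W$ and $\tau_w(T)^*=\tau_{-w}(T^*)$. For polynomial $w$, the map $\tau_w$ preserves $A$; its action on ideal classes is studied in \cite{BW00}.

If $f$ is a denominator of $M$, then adding an element of $Af$ to $S_0$ does not affect the inclusion $S_0M\subseteq A$. The next lemma shows that suitable twists are perturbations of this kind.

\begin{lem}\label{lem:twist}
Let $0\ne f\in\R[x]$, and let $T\in B$ have order $k$ and poles only at zeros of $f$. For all sufficiently large $\ell$,
\[
h^k\big(\tau_w(T)-T\big)\in fA\cap Af\qquad\text{whenever } 0\ne h\in\R[x]\text{ and } w\in h^{-1}f^\ell\R[x].
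\]
\end{lem}

\begin{proof}
The coefficients of $(\partial+w)^j-\partial^j$ are linear combinations of non-empty products $w^{(i_1)}\cdots w^{(i_n)}$ with $\sum_l(i_l+1)\le j$. They therefore lie in $h^{-j}f^{\ell-j}\R[x]$. For large $\ell$, the coefficients of $h^k(\tau_w(T)-T)$ are thus polynomials divisible by $f^{k+1}$. An operator of order at most $k$ with such coefficients lies in $fA\cap Af$.
\end{proof}

\section{The least order of a polynomial Stein operator}

The following theorem answers (Q3).

\begin{thm}\label{thm:order}
Let $J$ be a non-zero right ideal of $A$.
\begin{itemize}
\item[(a)] If $\PSO(X)\cong J$, then $r(X)\ge m(J)$. If in addition $X$ has a density that is continuous and positive near a real point $c$, then $r(X)\ge m_c(J)+1$.
\item[(b)] For every integer $r\ge m(J)$ there is a random variable $X$ with $\PSO(X)\cong J$ and $r(X)=r$. If $r\ge1$, then $X$ can be chosen to have a continuous density with compact support.
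\end{itemize}
\end{thm}

\begin{proof}
(a) By Lemma \ref{lem:model}, $\PSO(X)=SM$, where $S=\sum_{j=0}^ra_j\partial^j\in A$ has order $r=r(X)$ and $M$ is a model of $J$. Fix $c\in\CC$ and put $s=\min_j(\nu_c(a_j)-j)$. Let $\alpha_j$ be the coefficient of $(x-c)^{s+j}$ in $a_j$. As in \cite{Tsa00,BG26}, we work with the indicial data of $S$ at $c$. The indicial polynomial
\[
b(n)=\sum_j\alpha_j\,n(n-1)\cdots(n-j+1)
\]
is non-zero and has degree at most $r$. If $\nu_c(v)=n$ and $b(n)\ne0$, then $\nu_c(S(v))=n+s$. Since $S(V)\subseteq\CC[x]$, it follows that
\begin{equation}\label{eq:roots}
\text{every } n\in\Sigma_c \text{ with } n<-s \text{ is a root of } b.
\end{equation}

For $i\in\{0,1\}$, consider the operator $T_i=S\,(x-c)^{i-s}$. By the Leibniz rule, its coefficient of $\partial^j$ is a polynomial divisible by $(x-c)^{i+j}$. We claim that $T_1\in\PSO(X)_\CC$, and that $T_0\in\PSO(X)_\CC$ if $X$ has no atom at $c$.

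Let $g\in C_c^\infty(\R)$. If $c\notin\R$, then $(x-c)^{i-s}g$ is a test function and the claim is immediate. If $c\in\R$, let $\chi_\eta(x)=\chi((x-c)/\eta)$, where $\chi\in C_c^\infty(\R)$ equals $1$ near $0$. Then $(x-c)^{i-s}(1-\chi_\eta)g$ is a test function, so
\[
\E[T_i(g)(X)]=\E[T_i(\chi_\eta g)(X)].
\]
The function $T_i(\chi_\eta g)$ is uniformly $O(\eta^i)$ and is supported within distance $O(\eta)$ of $c$. Letting $\eta\to0$ proves the claim.

Consequently $(x-c)^{1-s}\in M_\CC$, and so $\kappa_c\le1-s$. The $m_c$ elements of $\Sigma_c$ below $\kappa_c$ are at most $\kappa_c-2\le-s-1$. By \eqref{eq:roots} they are roots of $b$, whence $m_c\le r$.

Suppose now that $X$ has a density $p$ that is continuous and positive near $c\in\R$. Then $\kappa_c\le-s$, so the $m_c$ roots just found are at most $-s-2$. Apply $S$ to $g((x-c)/\eta)$, take expectations, divide by $\eta^{s+1}$ and let $\eta\to0$. This gives
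\[
p(c)\int_\R\sum_j\alpha_jx^{s+j}g^{(j)}(x)\,dx=0\qquad\text{for all } g\in C_c^\infty(\R).
\]
Integrating by parts yields $b(-s-1)=0$. This is one further root, so $m_c+1\le r$.

\medskip
\noindent(b) If $r=0$, then $J\cong A$ by Corollary \ref{cor:principal}. We may take $X=0$, for which $\PSO(X)=xA$.

Let $r\ge1$, and take $M$, $P$, $S_0$ from Proposition \ref{prop:monic} with $m=r$. Let $f$ be a monic denominator of $M$ that vanishes at the poles of $S_0$. Put $S_1=S_0-x^jf$, where $q=j+\deg f$ is large and coprime to $r$. Then $S_1M\subseteq A$. With $D=\partial$ and $\theta=q/r$, the symbol of $S_1$ is $\xi^r-x^q$. So $S_1$ is irreducible, by Lemma \ref{lem:symbol}.

Choose an interval $[c_1,c_2]$ free of zeros of $f$ on which $S_1^*(y)=0$ has a positive solution $y$. Put $h=(x-c_1)(c_2-x)$ and $\alpha=r+1/2$. Let $\ell$ be as in Lemma \ref{lem:twist} for $S_1$. Since $h$ is coprime to $f$, there is $W_0\in\R[x]$ such that
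\[
w:=\alpha h'/h+W_0'\in h^{-1}f^\ell\R[x].
\]
Set $\gamma=h^\alpha e^{W_0}$ on $(c_1,c_2)$, and
\[
S=h^r\tau_w(S_1)=h^r\gamma^{-1}S_1\gamma .
\]
This operator is irreducible, and $SM\subseteq A$ by Lemma \ref{lem:twist}.

Let $X$ have density $Ch^{-r}\gamma y=Ch^{1/2}e^{W_0}y$ on $(c_1,c_2)$. If $g$ is smooth on $[c_1,c_2]$, then $\gamma g$ and its first $r$ derivatives vanish at both endpoints. Hence
\[
\E[S(g)(X)]=C\int_{c_1}^{c_2}y\,S_1(\gamma g)\,dx=0 .
\]
The elements of $M$ have no poles in $[c_1,c_2]$, so $SM\subseteq\PSO(X)$.

It remains to prove the reverse inclusion. As $X$ has a density, $\PSO(X)$ contains no non-zero polynomial, so $\PSO(X)B\ne B$. Irreducibility of $S$ then gives $\PSO(X)\subseteq SB$. Let $S\Lambda\in\PSO(X)$ with $\Lambda\in B$, and consider the ideal $\mathfrak a=\{g\in\R[x]:\Lambda g\in M\}$ of $\R[x]$. The operator $SP\in SM$ has leading coefficient $h^r$, so $\mathfrak a$ contains a power of $h$, by Lemma \ref{lem:closure}.

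On the other hand, $S$ preserves $\nu_{c_1}$ and $\nu_{c_2}$ on $\CC(x)$, because $(n+\alpha)(n+\alpha-1)\cdots(n+\alpha-r+1)\ne0$ for all integers $n$. Since $S\Lambda$ preserves $\CC[x]$, fact (F1) shows that $\Lambda$ has no pole at $c_1$ or $c_2$. The same is then true of $f^{-1}\Lambda$, so $f^{-1}\Lambda g\in A$ for some polynomial $g$ coprime to $h$. This $g$ lies in $\mathfrak a$. Hence $\mathfrak a=\R[x]$ and $\Lambda\in M$.

We conclude that $\PSO(X)=SM\cong J$. This ideal lies in $SB$ and contains $Sf$, so $r(X)=r$.
\end{proof}

\begin{ex}\label{ex:Jn}
Let $n\ge1$ and $J_n=x^{n+1}A+(x\partial-n)A$. Here $V$ is spanned by the monomials $x^j$ with $j\ne n$, so $m(J_n)=m_0(J_n)=n$. If $\PSO(X)\cong J_n$, then every non-zero polynomial Stein operator for $X$ has order at least $n$. The order is at least $n+1$ if $X$ has a positive continuous density on $\R$.
\end{ex}

\section{Ideal classes near the Gaussian distribution}

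\subsection{The main result}

\begin{thm}\label{thm:main}
Let $J$ be a non-zero right ideal of $A$, and let $e^{-U}$ be a probability density with $U\in\R[x]$. Let $\varepsilon>0$, and let $r\ge\max\{m(J),2\}+1$ be an integer. There is a random variable $X$ with density $ue^{-U}$, where $u$ is entire and
\[
\sup_{x\in\R}\big(|u(x)-1|+|u'(x)|+|u''(x)|\big)<\varepsilon,
\]
for which the following statements hold:
\begin{itemize}
\item[(a)] $\PSO(X)\cong J$ and $r(X)=r$;
\item[(b)] $\PSO(X)$ is a maximal right ideal of $A$;
\item[(c)] $\PSO(X)$ contains a monic characterising Stein operator.
\end{itemize}
\end{thm}

By Theorem \ref{thm:order}(a), the condition on $r$ cannot be relaxed for the ideals $J_n$, $n\ge2$, of Example \ref{ex:Jn}.

\begin{cor}\label{cor:gauss}
Let $J$ be a non-zero right ideal of $A$.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$ there is $X$ with $\PSO(X)\cong J$, satisfying parts (b) and (c) of Theorem \ref{thm:main}, whose density $p_X$ is entire and obeys $|p_X/p_N-1|<\varepsilon$ and $|(\log p_X)''+1|<\varepsilon$ on $\R$.
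\item[(b)] The absolutely continuous laws with $\PSO(X)\cong J$ are dense, in total variation, among all absolutely continuous laws.
\item[(c)] $J$ is isomorphic to a maximal right ideal of $A$.
\end{itemize}
\end{cor}

\begin{proof}
For (a), take $e^{-U}=p_N$ and note that $(\log u)''=u''/u-(u'/u)^2$. Part (c) is immediate. For (b), the Weierstrass theorem shows that any density is an $L^1$-limit of functions $e^{-U_0}\mathbf 1_{[-n,n]}$ with $U_0\in\R[x]$. Each of these is the $L^1$-limit of $e^{-U_0(x)-(x/n)^{2j}}$ as $j\to\infty$. Normalise, and apply the theorem.
\end{proof}

\subsection{Construction of the operator}

We first build an operator that annihilates the constants and whose other solutions grow very rapidly at $+\infty$. We then add a small multiple of a polynomial. This leaves the ideal class unchanged and keeps a solution close to $1$, but makes the operator irreducible.

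Put $m=r-1\ge2$. Take the data of Proposition \ref{prop:monic} and apply $\tau_{U'}$ to them. We obtain a model $M$ of $\tau_{U'}(J)$, a monic $P\in M$, of order $k$ say, and a monic $S_0$ of order $m$ with $S_0M\subseteq A$. Write
\[
L=(-1)^mS_0^*=\partial^m+\sum_{j<m}a_j\partial^j .
\]
Up to sign, $P^*L=\pm(S_0P)^*$ is a monic element of $A$. By (F4), $L$ has a basis $y_1,\dots,y_m$ of entire solutions, real on $\R$. Their Wronskian $\omega$ has finitely many zeros, since $\omega'/\omega=-a_{m-1}$ is rational. Choose a monic denominator $f$ of $M$ that vanishes at the poles of $S_0$ and $P$, and such that $f/\omega$ is entire.

With $z_i$ as in (F3), the functions $fz_i$ are entire. The kernel
\[
K(x,s)=\sum_{i=1}^my_i(x)f(s)z_i(s)
\]
satisfies $(\partial_x^jK)(s,s)=\delta_{j,m-1}f(s)$ for $0\le j<m$. From now on we write $R=1+|x|+|s|$. The following estimate is proved in Appendix \ref{app}.

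\begin{lem}\label{lem:kernel}
For all sufficiently large $\lambda$ and all real $x,s$,
\[
|K(x,s)|+|(\partial_x+\partial_s)K(x,s)|\le\lambda\,|x-s|\,R^\lambda\exp\big(\lambda R^\lambda|x-s|\big).
\]
\end{lem}

We now make three choices, in this order.
\begin{itemize}
\item[(i)] Fix $\lambda\ge1$ as in Lemma \ref{lem:kernel}, larger than $\deg U$ and than the degrees of all coefficients of $S_0$, $L$ and $P^*$.
\item[(ii)] Fix an integer $q>m\lambda$ that is coprime to $m$.
\item[(iii)] Let $w=f^{2\ell}(1+x^2)^j$, where $\ell\ge1$ is as in Lemma \ref{lem:twist} for both $S_0$ and $P$, and $j$ is so large that $d:=\deg w\ge q+\lambda+2$.
\end{itemize}
Let $W$ be a primitive of $w$, and put $L_w=\tau_{-w}(L)=e^WLe^{-W}$. For $t>0$, define the monic operators
\begin{equation}\label{eq:Q}
Q=L_w\partial-tx^qw,\qquad S=(-1)^{m+1}Q^*=\partial\,\tau_w(S_0)+(-1)^mtx^qw .
\end{equation}
By Lemma \ref{lem:twist} with $h=1$, we have $S-\partial S_0\in Af$ and $\tau_w(P)\in P+fA\subseteq M$. Therefore
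\begin{equation}\label{eq:T}
SM\subseteq A,\qquad\text{and}\qquad T:=S\,\tau_w(P)\ \text{ is a monic element of } SM .
\end{equation}
Since $T^*=\pm\tau_{-w}(P^*)Q$, every local solution of $Q$ is entire, by (F4).

\begin{lem}\label{lem:solution}
For all small $t>0$, the equation $Q(u)=0$ has an entire solution, real on $\R$, with $\sup_\R(|u-1|+|u'|+|u''|)=O(t)$.
\end{lem}

\begin{proof}
Below, $C$ and $\delta$ are positive constants, independent of $t$, that may change from line to line. Let $s\ge x$. On at least a quarter of $[x,s]$ we have $|y|\ge\max(|x|,|s|)/2$. As $w\ge0$ has degree $d$, this gives $W(s)-W(x)\ge\delta(s-x)R^d-C$. Since $d>\lambda$, it follows that
\begin{equation}\label{eq:W}
W(s)-W(x)-\lambda R^\lambda(s-x)\ge\delta\zeta-C,\qquad\text{where }\zeta=(s-x)R^d .
\end{equation}
Let $g=x^qw/f$, a polynomial of degree at most $q+d$, and put
\[
H(x,s)=e^{W(x)-W(s)}K(x,s)g(s).
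\]
We have $|w(x)-w(s)|\le C\zeta$. Together with Lemma \ref{lem:kernel} and \eqref{eq:W}, this yields
\[
|H|+|(\partial_x+\partial_s)H|\le C(1+\zeta)(s-x)R^{\lambda+q+d}e^{-\delta\zeta}
\le CR^{\lambda+q}e^{-\delta\zeta/2}.
\]
Now $1+|x|\le R\le2(1+|x|)+(s-x)$. The integral of the right-hand side over $s\ge x$ is therefore at most $C(1+|x|)^{\lambda+q-d}\le C(1+|x|)^{-2}$.

Let $C_b^1$ be the Banach space of real $C^1$ functions $v$ on $\R$ with $\|v\|=\sup(|v|+|v'|)<\infty$. For $v\in C_b^1$, define
\[
\mathcal Gv(x)=-\int_0^\infty H(x,x+y)\,v(x+y)\,dy .
\]
Differentiating under the integral sign, we obtain
\begin{equation}\label{eq:G}
|\mathcal Gv(x)|+|(\mathcal Gv)'(x)|\le C(1+|x|)^{-2}\|v\| .
\end{equation}
For any fixed $x_1$ and all $x<x_1$,
\[
e^{-W(x)}\mathcal Gv(x)=y_0(x)+\int_{x_1}^xK(x,s)e^{-W(s)}g(s)v(s)\,ds,
\]
where $y_0$ is the contribution of $s\ge x_1$. This $y_0$ is a pointwise limit of linear combinations of $y_1,\dots,y_m$, so it is such a combination itself. Hence $\mathcal Gv$ has one more continuous derivative than $v$. For smooth $v$, variation of constants gives $L_w(\mathcal Gv)=fgv=x^qwv$ away from the zeros of $f$.

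By \eqref{eq:G}, the map $v\mapsto1+t\int_0^x\mathcal Gv$ is a contraction of $C_b^1$ for small $t$. Its fixed point $u$ satisfies $u'=t\,\mathcal Gu$, and the asserted bound follows from \eqref{eq:G}. By the preceding paragraph, $u$ is smooth and $Q(u)=0$ away from the zeros of $f$. By continuity $T^*(u)=0$ on $\R$, so $u$ is entire.
\end{proof}

\begin{lem}\label{lem:irreducible}
For every $t>0$, the operators $Q$ and $S$ are irreducible.
\end{lem}

\begin{proof}
It suffices to treat $Q$. Use symbols with $D=\partial-w$ and $\theta=q/m$, and note that $\lambda<\theta<d$. From
\[
Q=\Big(D^m+\sum_{j<m}a_jD^j\Big)(D+w)-tx^qw
\]
we read off $\sigma(Q)=x^d(\xi^m-tx^q)$.

Suppose that $Q$ is a product of two operators of positive order, which we may take to be monic. By Lemma \ref{lem:symbol}, one factor is $F=D^m+\beta D^{m-1}+\cdots$ with $\deg\beta\le\theta$. The other is $\partial-\rho=D+w-\rho$ for some $\rho\in\R(x)$. Comparing the coefficients of $D^m$ gives $\rho=\beta-a_{m-1}$, so $\deg\rho<d$.

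We make two observations. First, let $z\ne0$ satisfy $z'=\pm\rho z$, and let $g\ne0$ be rational. Each of $\partial\pm w$ sends $gz$ to $g_1z$ with $\deg g_1=\deg g+d$. The coefficients of $L$ and $S_0$ have degree less than $d$. So each of $L_w$ and $\tau_w(S_0)$ sends $gz$ to $g_2z$ with $\deg g_2=\deg g+md$.

Second, the logarithmic derivative of an entire function cannot be a non-zero rational function of degree at most $-2$. Indeed, the residues of such a function add up to zero. As the residue at each pole is a positive integer, there are no poles, and the function would be a non-zero polynomial of negative degree.

\emph{Case 1: $Q=F(\partial-\rho)$.} A non-zero solution of $y'=\rho y$ solves $Q(y)=0$, so it is entire. The equation reads $L_w(\rho y)=tx^qwy$. Thus $\rho\ne0$, and by the first observation $\deg\rho=q+d-md\le-2$. This contradicts the second observation.

\emph{Case 2: $Q=(\partial-\rho)F$.} A non-zero local solution of $z'=-\rho z$ solves $Q^*(z)=0$. The coefficient of $\partial^m$ in $Q$ is $a_{m-1}-mw$, so the Wronskian of a basis of solutions of $Q$ is a constant multiple of $\omega e^{mW}$. These solutions are entire. By (F3), $\omega z$ therefore extends to an entire function, and so does $wz$.

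Put $y=\tau_w(S_0)(z)$. By the first observation, $y=g_2z$ with $\deg g_2=md$. By \eqref{eq:Q}, the equation $S(z)=0$ says that $y'=\pm tx^qwz$. Hence $y$ extends to an entire function. Its logarithmic derivative $\pm tx^qw/g_2$ has degree $q+d-md\le-2$, which is again a contradiction.
\end{proof}

The last lemma will give the characterising property. Its use of the growth of solutions at infinity is in the spirit of \cite{AGG23b}. The proof, a Poincar\'e--Perron argument, is in Appendix \ref{app}.

\begin{lem}\label{lem:unique}
The real solutions of $T^*(v)=0$ with $\int_0^\infty|v|e^{-U}\,dx<\infty$ form a space of dimension at most one.
\end{lem}

\subsection{Proof of Theorem \ref{thm:main}}

Take $u$ from Lemma \ref{lem:solution} and divide it by $\int ue^{-U}\,dx=1+O(t)$. For small $t$, the function $ue^{-U}$ is then a positive probability density and the required bound on $u$ holds. Let $X$ have this density.

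We first show that $SM$ is a maximal right ideal of $A$. Let $I$ be a right ideal of $A$ containing $SM$. By \eqref{eq:T} and Lemma \ref{lem:closure}, $I=IB\cap A$. Also $IB\supseteq SMB=SB$, so Lemma \ref{lem:irreducible} shows that $IB$ is $SB$ or $B$. Thus $I$ is $SB\cap A$ or $A$. Taking $I=SM$ gives $SM=SB\cap A\ne A$, and maximality follows.

Every $\Lambda\in SM$ satisfies $\Lambda^*(u)=0$, because $\Lambda^*\in BQ$. For $g\in C_c^\infty(\R)$ we therefore have
\[
\E\big[\tau_{-U'}(\Lambda)(g)(X)\big]=\int_\R\Lambda(e^{-U}g)\,u\,dx=\int_\R e^{-U}g\,\Lambda^*(u)\,dx=0 .
\]
So the maximal right ideal $\tau_{-U'}(SM)$ is contained in $\PSO(X)$. Since $1\notin\PSO(X)$,
\[
\PSO(X)=\tau_{-U'}(SM)=\tau_{-U'}(S)\,\tau_{-U'}(M)\cong\tau_{-U'}(M)\cong J .
\]
The ideal $SM$ lies in $SB$ and contains $Sf$, so $r(X)=m+1=r$. This proves (a) and (b).

For (c), consider the monic operator $\tau_{-U'}(T)\in\PSO(X)$. Suppose that it is a Stein operator for a random variable with law $\mu$. Then $v=e^U\mu$ is a distributional solution of $T^*(v)=0$. By (F4), $v$ is a classical solution, and $\int|v|e^{-U}\,dx=1$. Lemma \ref{lem:unique} shows that $v$ is a multiple of $u$. Hence $\mu$ is the law of $X$. \hfill$\Box$

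\begin{rem}
Parts (a) and (b) of Theorem \ref{thm:main} remain true if the Schwartz class is replaced by $\R[x]$, another class of test functions considered in \cite{AGG22}. Indeed, $X$ has all moments, so a cut-off argument extends the Stein identities to polynomials. The resulting right ideal is proper and contains the maximal ideal $\PSO(X)$.
\end{rem}

\begin{rem}
The phenomenon is special to dimension one. Let $n\ge2$, and let $I$ be a proper right ideal of $A_n=A_n(\R)$ with holonomic quotient. Then $\mathrm{Ext}^1(A_n/I,A_n)=0$ (see \cite[Chapter 2]{Bjo79}), so every homomorphism $I\to A_n$ is left multiplication by an element of $A_n$. The units of $A_n$ are constants, so two such ideals are isomorphic only if they are equal. Thus the class of the ideal of Stein operators of a holonomic law on $\R^n$ determines the ideal itself.
\end{rem}

\appendix
\section{Further proofs}\label{app}

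\noindent\textbf{Proof of Lemma \ref{lem:kernel}.} Put $b_j(s)=(\partial_x^jK)(s,s)$. For $j<m$ this is $0$ or $f(s)$. Differentiating the equation $L(K(\cdot,s))=0$ shows, by induction, that every $b_j$ is rational. Each $b_j$ is also entire, so it is a polynomial. Hence $(\partial_x^j\partial_sK)(s,s)=b_j'(s)-b_{j+1}(s)$ is a polynomial too.

As functions of $x$, both $K$ and $\partial_sK$ are linear combinations of the $y_i$. They therefore solve the equation given by $P^*L$, which has polynomial coefficients and leading coefficient $\pm1$. Their initial values at $x=s$ are polynomials in $s$. By Gronwall's inequality there is a constant $C$ such that $K$, $\partial_sK$ and their first two $x$-derivatives are bounded by $CR^C\exp(CR^C|x-s|)$.

Since $m\ge2$, the function $K$ vanishes on the diagonal, and so does $(\partial_x+\partial_s)K$. The mean value theorem in $x$ now supplies the factor $|x-s|$. \hfill$\Box$

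\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:unique}.} Recall that $T^*=\pm\tau_{-w}(P^*)Q$ has order $n=k+m+1$. We use the symbols of Section \ref{sec:symbol} with $D=\partial$ and $\theta=d$. The coefficients of $P^*$ and $L$ have degree less than $d$, and $q+d<(m+1)d$. Hence
\[
\sigma(T^*)=\pm\,\xi(\xi-x^d)^{n-1}.
\]
For $x>0$, change the variable to $y=x^{d+1}/(d+1)$, so that $\partial=x^d\partial_y$. After division by $\pm x^{nd}$, the equation $T^*(v)=0$ becomes a monic equation in $y$. As $y\to\infty$, its coefficients converge to those of $\partial_y(\partial_y-1)^{n-1}$.

Let $Y$ be the vector formed by $v$ and its first $n-1$ derivatives in $y$. After a constant linear change of coordinates, $Y=(Y_0,Y_1)\in\R\times\R^{n-1}$ satisfies
\[
Y'=\begin{pmatrix}0&0\\0&\Gamma\end{pmatrix}Y+E(y)Y,\qquad E(y)\to0 .
\]
Here $\Gamma$ has the single eigenvalue $1$. By rescaling a Jordan basis we may assume that $\langle\Gamma z,z\rangle\ge\frac34|z|^2$ for all $z$. Choose $y_0$ such that $\|E(y)\|\le1/20$ for $y\ge y_0$. Whenever $y\ge y_0$ and a non-zero solution lies in the cone $|Y_0|\le|Y_1|$, we have
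\[
|Y_1|'\ge\tfrac12|Y_1|,\qquad|Y_0'|\le\tfrac1{10}|Y_1| .
\]
So the solution remains in the cone, and $|Y(y)|\ge\delta e^{y/2}$ for some $\delta>0$ and all large $y$. Every two-dimensional space of solutions contains a non-zero solution with $Y_0(y_0)=0$, and this solution grows in the way just described.

Next, $|Y(y)|\le C\int_y^{y+1}|v|$ for $y\ge y_0$. Otherwise, translating to $[0,1]$, we would find solutions of monic equations with uniformly bounded coefficients such that $|Y(0)|=1$ and $\int_0^1|v|\to0$. By Gronwall's inequality and the Arzel\`a--Ascoli theorem, a subsequence would converge in $C^{n-1}[0,1]$. Its limit would be the zero function, contradicting $|Y(0)|=1$.

The growing solution thus satisfies $\int_y^{y+1}|v|\ge(\delta/C)e^{y/2}$ for large $y$. Since $\deg U<d+1$, we have $e^{-U(x)}\,dx/dy=e^{-o(y)}$. Hence $\int_0^\infty|v|e^{-U}\,dx=\infty$ for this solution, and the lemma follows. \hfill$\Box$

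\end{document}
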